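# Graphon Estimation Under Local Node Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the graphon behind a network can be learned when each vertex randomizes its own adjacency list, and the reports must jointly hide all relationships of any one vertex. For graphs with $n$ vertices and edge probabilities at most $\rho$, we show that one-round $(\varepsilon,\delta)$-private protocols have minimax risk of order $\min\{1,\sqrt{\log(e/\rho)/\log n}\}$ in normalized cut distance, throughout the usual range of privacy parameters. Dense graphons can therefore be learned at the non-private rate, while uniformly consistent estimation fails at every polynomial level of sparsity. Both bounds treat edge noise as a contraction of latent positions and measure the cost of reversing it. Finally, we show that a second round of communication restores the non-private rate whenever $\rho\ge n^{-1/4}$.

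## 1 Introduction

Networks of friendships, contacts and transactions are usually collected to learn about a population: how it divides into groups, and how strongly those groups interact. A graphon describes this structure without naming anyone, so it is a natural object to release privately.

The difficulty of doing so depends on three choices: (i) *whether one relationship or one person is protected*, (ii) *whether a curator may see the graph*, and (iii) *how often participants are contacted*. Node differential privacy protects all edges at a vertex. Its local version (LNDP), introduced by Raskhodnikova, Smith, Wagaman and Zavyalov [1], also removes the curator. Their main model has one round, in which every vertex sends a single randomized report.

This combination is demanding because a person appears in every adjacency list. With a curator, node-private graphon estimation has been studied since 2015 [3–5]. Without one, to our knowledge, neither the optimal rate nor the range of densities that permits consistent estimation was known. We determine both for one-round protocols.

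**Noise as a map on latent positions.** Our starting point is a result of Vishwanath and Hehir [6] on edge privacy. Randomly flipping the edges of a generalized random dot-product graph (GRDPG; [7]) produces another GRDPG, whose latent positions are a contracted copy of the original ones. They undo the contraction to recover each position and the shape of the point cloud.

Node privacy forbids recovering individual positions, but it permits recovering their distribution. We apply the same principle to the moments of that distribution, with sparsity as the contraction. Undoing it in degree $k$ costs a factor $\rho^{-\Theta(k)}$, so about $\log n/\log(e/\rho)$ moments are accessible. This number determines the rate.

**Contributions.**

- We show that no one-round protocol distinguishes two centered latent distributions with sufficiently many equal moments (Theorem 1). This gives a lower bound of order $\min\{1,\sqrt{\log(e/\rho)/\log n}\}$ (Theorem 2).
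- We give a one-round protocol that matches this bound up to a constant (Theorem 3). It needs no assumption on rank, smoothness or eigengaps. For $\rho=1$, it approximates *every* input graph to within $O(1/\sqrt{\log n})$.
- We show that two rounds attain the non-private rate for $\rho\ge n^{-1/4}$ (Theorem 4). At $\rho=n^{-1/4}$, the one-round risk is bounded away from zero.

**Related Work.** The closest work is [1, 2]. The first paper estimates statistics of the degree distribution. The second counts subgraphs of fixed size under pure LNDP. Combining its counts with the inverse counting lemma [8, Lemma 10.32] gives cut distance $O(1/\sqrt{\log\log n})$ for dense graphs. Under approximate privacy, we improve this to the optimal $O(1/\sqrt{\log n})$. Klopp and Verzelen [9] determined the non-private rate. Recent work on node-private community detection [10, 11] assumes a curator. For block models, closure under edge flipping and the corresponding debiasing appear already in [12].

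Several of our tools have precedents. We add noise to smoothed local statistics as in [1], and multiply reports from publicly chosen vertices as in [2]. Our approximation step combines weak regularity [13] with randomized range finding [14]. Moment matching is a standard lower-bound method [15], and it has been used against noninteractive local protocols for tabular data [16]. Continuing a noise parameter into the complex plane is familiar from population recovery [17]. Our hard graphon is in the spirit of [9, 18]. The main new step in the lower bound handles the fact that each edge enters two reports.

## 2 Background

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $A_i$ for row $i$ of $A$. For a multi-index $\alpha$, we use the usual $|\alpha|$, $\alpha!$ and $y^\alpha$. The symbols $c,C$ denote positive absolute constants, and $\tilde O$ hides powers of $\log n$. Throughout, $n\ge3$, $\varepsilon,\delta\in(0,1)$, and
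$$\kappa:=\varepsilon^{-2}\log(2/\delta).$$

### 2.1 Local Node Privacy

Two graphs on $[n]$ are *node neighbors* if they differ only in edges incident to one vertex.

**Definition 1 (LNDP [1, 2]).** In a one-round protocol, vertex $i$ sends a report with law $\mathcal R_i(A_i)$, using public randomness and its own independent coins. The protocol is $(\varepsilon,\delta)$-LNDP if, for every value of the public randomness, all node neighbors $A,A'$, and every event $S$,
$$\mathbb P_A(\text{reports}\in S)\le e^\varepsilon\,\mathbb P_{A'}(\text{reports}\in S)+\delta .$$
In a two-round protocol, the second randomizers may depend on the first reports, and the inequality must hold for the whole transcript.

### 2.2 Graphons and Quotients

A graphon is a symmetric measurable function $W:\Omega^2\to[0,1]$ on a standard probability space. We write $A\sim\mathcal G(n,\rho,W)$ if $x_1,\dots,x_n$ are i.i.d. in $\Omega$ and the edges are conditionally independent with probabilities $\rho W(x_i,x_j)$. The sparsity $\rho\in(0,1]$ is public.

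The cut distance is
$$\delta_\square(U,W)=\inf_\Gamma\sup_{|f|,|g|\le1}\iint \big(U(x,\tilde x)-W(x',\tilde x')\big)f(x,x')\,g(\tilde x,\tilde x')\,d\Gamma\, d\Gamma,$$
where $\Gamma$ ranges over couplings of the two latent spaces. It is at most $1$, and is within a factor of four of the version defined by sets. A symmetric matrix in $[0,1]^{n\times n}$ is viewed as a graphon on $[n]$.

Let $G$ be either a sample from $\mathcal G(n,1,W)$ or its matrix of edge probabilities. The sampling lemma [8, Lemma 10.16] gives
$$\mathbb E\,\delta_\square(G,W)\le C/\sqrt{\log n}.\tag{1}$$
Without privacy, the minimax risk for estimating $W$ from $\mathcal G(n,\rho,W)$ has order [9]
$$\min\Big\{1,\ \frac1{\sqrt{\log n}}+\frac1{\sqrt{n\rho}}\Big\}.\tag{2}$$

**Definition 2 (Quotient).** Let $G\in[0,1]^{n\times n}$ be symmetric. A *labeling* assigns to each vertex a probability density $\pi_i$ on a measure space $(\mathcal Z,\gamma)$. Put
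$$m=\frac1n\sum_i\pi_i,\qquad e=\frac1{n^2}\sum_{i,j}G_{ij}\,\pi_i\otimes\pi_j .$$
The *quotient* $G_\pi$ is the graphon $e/(m\otimes m)$ on $(\mathcal Z,m\,d\gamma)$, with value zero where the denominator vanishes.

Given estimates $\hat m,\hat e$, we define a graphon $\mathsf{Fit}(\hat m,\hat e)$ as follows. Symmetrize $\hat e$, set $\tilde m=\hat m_+/\|\hat m_+\|_1$, and return $\hat e/(\tilde m\otimes\tilde m)$, clipped to $[0,1]$, on $(\mathcal Z,\tilde m\,d\gamma)$. If $\hat m_+=0$, return the zero graphon.

## 3 Main Results

We state the results here and prove them in Appendices A and B.

### 3.1 Latent positions under flipping and thinning

Let $[\cdot,\cdot]$ be a symmetric, possibly indefinite, bilinear form. Let $\mu$ be a distribution on a set where $|[x,x']|\le1$. For $\lambda\in[0,1]$, consider the GRDPG with graphon
$$W_{\mu,\lambda}(x,x')=\tfrac12\big(1+\lambda[x,x']\big),\qquad x,x'\sim\mu .\tag{3}$$
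Flipping each pair with probability $(1-\lambda)/2$ turns $W_{\mu,1}$ into $W_{\mu,\lambda}$. This is the closure property of [6] in centered coordinates. Sparsity is a one-sided flip: $\mathcal G(n,\rho,W)$ is the *$\rho$-thinning* of $G\sim\mathcal G(n,1,W)$, in which each edge is kept independently with probability $\rho$.

To use this picture for arbitrary graphs, we need positions that depend on one adjacency list only. Let $V\in\{\pm1\}^{n\times d}$ be a public matrix of independent uniform signs, and put
$$v_j=\frac{V_j}{4\sqrt n},\qquad y(a)=\sum_j a_jv_j,\qquad y_i=y(G_i).$$
These positions determine the cut structure of $G$, even after noise is added to them.

**Proposition 1.** *For every graph $G$, the labeling $\pi_i=N(y_i,I_d)$ satisfies $\mathbb E\,\delta_\square(G,G_\pi)\le C/\sqrt d$.*

Vertex $i$ sees only the thinned row $A_i$, whose position has mean $\rho y_i$. To reverse this contraction, define
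$$T_a(\omega)=\prod_j\Big(1+\frac{a_j}{\rho}\big(e^{\omega^\top v_j}-1\big)\Big),\qquad \check\Psi_\alpha(a)=\frac{\partial^\alpha T_a(0)}{\sqrt{\alpha!}} .$$
Given $G$ and $V$, the factors of $T_{A_i}(\omega)$ are independent with means $e^{G_{ij}\omega^\top v_j}$. Hence
$$\mathbb E\big[\check\Psi_\alpha(A_i)\mid G,V\big]=y_i^\alpha/\sqrt{\alpha!}.\tag{4}$$
The right side is the $\alpha$-th Hermite coefficient of the label density in Proposition 1.

### 3.2 Minimax lower bounds

Define the one-round minimax risk by
$$\mathfrak R_n(\rho,\varepsilon,\delta)=\inf\ \sup_W\ \mathbb E\,\delta_\square(\hat W,W),\qquad A\sim\mathcal G(n,\rho,W).$$
The infimum is over one-round $(\varepsilon,\delta)$-LNDP protocols and estimators based on their transcripts. Our first theorem shows that such transcripts reveal only low-order moments of the latent distribution.

**Theorem 1.** *Let $\mu,\nu$ be finitely supported, mean-zero distributions whose moments agree up to degree $K$. Suppose $|[x,x']|\le1$ on the union of their supports, and let $\lambda,\delta\le1/2$. For every one-round $(\varepsilon,\delta)$-LNDP protocol, the transcripts under $\mathcal G(n,\rho,W_{\mu,\lambda})$ and $\mathcal G(n,\rho,W_{\nu,\lambda})$ have total variation distance at most*
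$$n\delta+Cn\,(2\lambda^2\rho)^{(K+1)/2}.$$

The proof treats the contraction $\lambda$ at a single vertex as a complex variable. Privacy keeps the resulting complex measure bounded, on average, out to radius $(2\rho)^{-1/2}$. Its Taylor coefficients must therefore decay geometrically.

We then construct two distributions with $K$ equal moments whose graphons are at distance $c/\sqrt K$.

**Theorem 2.** *For every $\rho\in(0,1]$ and $\delta\le1/(4n)$,*
$$\mathfrak R_n(\rho,\varepsilon,\delta)\ge c\,\min\Big\{1,\sqrt{\frac{\log(e/\rho)}{\log n}}\Big\}.$$

The obstruction is already present in simple block models.

**Corollary 1.** *Fix $k\ge2$ and let $\delta=o(1/n)$.*

*(i) There are two fixed block models of rank two, with $k$ and $k+1$ communities, whose one-round transcripts are at total variation distance $o(1)$ whenever $\rho=o(n^{-1/k})$.*

*(ii) For $\rho=1$, the one-round minimax risk over models with at most $k+1$ blocks is $\Omega_k(n^{-1/(2k)})$.*

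For comparison, edge privacy allows all latent positions of a fixed block model to be recovered when $\rho=n^{-a}$ with $a<1/2$ [6]. The non-private rate in part (ii) is $O_k(n^{-1/2})$ [9].

### 3.3 Privacy-Adjusted Moment Estimation

Algorithm 1 estimates the quotient in Proposition 1. The label density $m$ is an average over vertices. The edge density $e$ involves pairs, so we estimate it along a public random permutation.

Let $\gamma=N(0,I_d)$, and let $h_\alpha$ be the orthonormal Hermite polynomials in $L^2(\gamma)$. For a small absolute constant $c_0$, set
$$d=\Big\lfloor\frac{c_0\log n}{\log(e/\rho)}\Big\rfloor,\quad R=\sqrt{\log n},\quad D=\binom{2d}{d},\quad M=\rho^{-d}e^{4d+\sqrt d(R+2)} .$$
Here $D$ counts the multi-indices with $|\alpha|\le d$.

> **Algorithm 1: Privacy-Adjusted Moment Estimation**
>
> 1. Publish $V$ and an independent uniform permutation $\sigma$ of $[n]$. If $d=0$ or $\|\sum_jv_jv_j^\top\|>1$, return the zero graphon.
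> 2. Vertex $i$ computes $\Phi(A_i)\in\mathbb R^D$, where
> $$\Phi_\alpha(a)=\check\Psi_\alpha(a)\,\min\{1,(R+1-\|y(a)\|)_+\},\qquad|\alpha|\le d.$$
> 3. With independent $\xi_i,\xi_i'\sim N(0,36\kappa DM^2I_D)$, it reports
> $$Z_i=\Phi(A_i)+\xi_i,\qquad Z_i'=A_{i\sigma(i)}\Phi(A_i)+\xi_i' .$$
> 4. The server computes
> $$\hat m_\alpha=\frac1n\sum_iZ_{i\alpha},\qquad\hat e_{\alpha\beta}=\frac1{n\rho}\sum_iZ'_{i\alpha}Z_{\sigma(i)\beta}.$$
> 5. Return $\hat W=\mathsf{Fit}\big(\sum_\alpha\hat m_\alpha h_\alpha,\ \sum_{\alpha,\beta}\hat e_{\alpha\beta}\,h_\alpha\otimes h_\beta\big)$.

Step 2 needs only polynomially many arithmetic operations, by multiplying truncated power series.

**Theorem 3.** *Algorithm 1 is $(\varepsilon,\delta)$-LNDP on all inputs. Suppose $\kappa\le n^{1/4}$. If $A$ is the $\rho$-thinning of any fixed graph $G$, then*
$$\mathbb E\,\delta_\square(\hat W,G)\le C\sqrt{\frac{\log(e/\rho)}{\log n}} .$$
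*If $A\sim\mathcal G(n,\rho,W)$, the same bound holds for $\mathbb E\,\delta_\square(\hat W,W)$.*

**Corollary 2 (Minimax rate).** *If $\delta\le1/(4n)$ and $\kappa\le n^{1/4}$, then for every $\rho\in(0,1]$,*
$$\mathfrak R_n(\rho,\varepsilon,\delta)\asymp\min\Big\{1,\sqrt{\frac{\log(e/\rho)}{\log n}}\Big\}.$$

For large $n$, the assumptions cover fixed $\varepsilon$ and $\delta=n^{-b}$ with any fixed $b>1$. Comparing with (2) gives three conclusions.

1. At constant density, privacy changes only the constant in the rate.
2. When $\rho\to0$ and $\rho=n^{-o(1)}$, privacy multiplies the risk by a factor of order $\sqrt{\log(1/\rho)}$.
3. The risk tends to zero if and only if $\rho=n^{-o(1)}$. Without privacy, $n\rho\to\infty$ suffices.

### 3.4 Estimation with a second round

In one round, a vertex can compare its adjacency list only with directions chosen in advance. After a first round, the server can supply directions that are correlated with the latent positions.

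**Theorem 4.** *Suppose $\rho\ge n^{-1/4}$ and $\kappa\le n^{1/10}$. There is a two-round $(\varepsilon,\delta)$-LNDP protocol such that, for every $W$ and $A\sim\mathcal G(n,\rho,W)$,*
$$\mathbb E\,\delta_\square(\hat W,W)\le C/\sqrt{\log n}.$$

By (2), this rate is optimal even without privacy. Thus, for $\rho=n^{-a}$ with $0<a\le1/4$ and $\delta\le 1/(4n)$, uniformly consistent estimation needs exactly two rounds. We know of no earlier separation between interactive and noninteractive LNDP.

## 4 Conclusion

We determined the minimax rate for one-round graphon estimation under approximate local node privacy, at every sparsity. The rate is set by how many moments of the latent distribution survive the contraction caused by sparsity. A second round removes this loss over a polynomial range of densities.

Two questions remain open. Our lower bound also applies to pure privacy, but our protocols need $\delta>0$. We also have not determined the smallest density that interactive protocols can handle.

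## References

1. S. Raskhodnikova, A. Smith, C. Wagaman, A. Zavyalov. Local node differential privacy. arXiv:2602.15802, 2026.
2. S. Raskhodnikova, A. Smith, C. Wagaman, A. Zavyalov. Subgraph counting with local node differential privacy. *SODA*, 2027. arXiv:2610.22278.
3. C. Borgs, J. Chayes, A. Smith. Private graphon estimation for sparse graphs. *NeurIPS*, 2015.
4. C. Borgs, J. Chayes, A. Smith, I. Zadik. Revealing network structure, confidentially: improved rates for node-private graphon estimation. *FOCS*, 2018.
5. H. Chen, J. Ding, T. d'Orsi, Y. Hua, C.-H. Liu, D. Steurer. Private graphon estimation via sum-of-squares. *STOC*, 2024.
6. S. Vishwanath, J. Hehir. Signal recovery from random dot-product graphs under local differential privacy. *AISTATS*, 2025.
7. P. Rubin-Delanchy, J. Cape, M. Tang, C. Priebe. A statistical interpretation of spectral embedding: the generalised random dot product graph. *JRSS B*, 2022.
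8. L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.
9. O. Klopp, N. Verzelen. Optimal graphon estimation in cut distance. *Probab. Theory Related Fields*, 2019.
10. O. Klopp, I. Zadik. Node-private community detection in stochastic block models. arXiv:2604.09078, 2026.
11. L. Marchis, E. D'souza, T. Flídr, P.-L. Loh. Node-private community estimation in stochastic block models: tractable algorithms and lower bounds. arXiv:2605.15943, 2026.
12. J. Hehir, A. Slavković, X. Niu. Consistent spectral clustering of network block models under local differential privacy. arXiv:2105.12615, 2021.
13. A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
14. N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
15. T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
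16. Y. Dagan, V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.
17. Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. *COLT*, 2017.
18. D. Conlon, J. Fox. Bounds for graph regularity and removal lemmas. *GAFA*, 2012.
19. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
20. C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
21. W. Hoeffding. A combinatorial central limit theorem. *Ann. Math. Statist.*, 1951.
22. J. Lei, A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 2015.

# Appendix

## A Auxiliary Results

In this section, $G\in[0,1]^{n\times n}$ is symmetric and $H=G/n$, so $\|H\|_F\le1$.

### A.1 Properties of quotients

**Lemma 1.** *Let $i$ be uniform on $[n]$ and let $z\sim\pi_i$.*

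*(i) Suppose that for every $v\in[-1,1]^n$ there is a function $\phi$ with $\mathbb E|(Hv)_i-\phi(z)|\le\eta$. Then $\delta_\square(G,G_\pi)\le4\eta$.*

*(ii) For any $\hat m,\hat e$, we have $\delta_\square(\mathsf{Fit}(\hat m,\hat e),G_\pi)\le\|\hat e-e\|_1+6\|\hat m-m\|_1$.*

*Proof.* *Part (i).* View $G$ as an integral operator on the probability space of $(i,z)$, and let $P$ be conditional expectation given $z$. The operator of $G_\pi$ is $PGP$. The map $P$ is self-adjoint and contracts both $L^1$ and $L^\infty$.

If $|g|\le1$, then $Gg=Hv$ with $v=\mathbb E[g\mid i]\in[-1,1]^n$. Since $(I-P)\phi=0$, it follows that $\|(I-P)Gg\|_1\le2\eta$. For $|f|,|g|\le1$, we therefore have
$$\langle f,(G-PGP)g\rangle=\langle f,(I-P)Gg\rangle+\langle(I-P)GPf,g\rangle\le4\eta .$$

*Part (ii).* The claim is trivial if $\hat m_+=0$. Otherwise $\|\tilde m-m\|_1\le2\|\hat m-m\|_1$. Symmetrizing and clipping cannot increase the error. Hence the $L^1(\tilde m\otimes\tilde m)$ distance from the fitted kernel to $G_\pi$ is at most
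$$\|\hat e-G_\pi\cdot(\tilde m\otimes\tilde m)\|_1\le\|\hat e-e\|_1+2\|\tilde m-m\|_1 .$$
Changing the latent density from $\tilde m$ to $m$ by a maximal coupling costs at most $\|\tilde m-m\|_1$ more. ∎

### A.2 Properties of random sketches

**Lemma 2.** *There is a random variable $\Delta\ge0$, with $\mathbb E\Delta\le C$, such that the following holds. Let $B$ be either $\sqrt n\,HV$ or $\sqrt{dn}\,H^2V$. For every $v\in[-1,1]^n$, there is $\theta\in\mathbb R^d$ with*
$$\|\theta\|\le d^{-1/2},\qquad n^{-1/2}\|Hv-B\theta\|\le(1+\Delta)/\sqrt d .$$

*Proof.* The matrix deviation inequality [19, Theorem 9.1.1] states that, for bounded $\mathcal T\subset\mathbb R^n$ and a standard Gaussian vector $g$,
$$\mathbb E\sup_{t\in\mathcal T}\big|\|V^\top t\|-\sqrt d\,\|t\|\big|\le C\,\mathbb E\sup_{t\in\mathcal T}|g^\top t| .$$
Take $\mathcal T=\{Hu:\|u\|\le1\}$, and let $\Delta$ be the supremum on the left. Then $\mathbb E\Delta\le C\|H\|_F\le C$, and for all $u$,
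$$\sqrt d\,\|Hu\|\le\|V^\top Hu\|+\Delta\|u\|.\tag{5}$$

For $\|u\|\le1$, put $a=\sqrt d\|Hu\|$ and $b=n^{-1/2}\|B^\top u\|$. We claim that $a\le b+1+\Delta$. For the first choice of $B$, this follows from (5). For the second, applying (5) to $Hu$ gives $a^2\le d\|H^2u\|\le b+\Delta a$. Thus $a\le\sqrt b+\Delta\le b+1+\Delta$.

By the minimax theorem,
$$\min_{\|\theta\|\le d^{-1/2}}\frac{\|Hv-B\theta\|}{\sqrt n}=\max_{\|u\|\le1}\frac{u^\top Hv-d^{-1/2}\|B^\top u\|}{\sqrt n}\le\max_{\|u\|\le1}\frac{a-b}{\sqrt d}\le\frac{1+\Delta}{\sqrt d}.\qquad∎$$

### A.3 Private aggregation

For $M\ge1$, call $\Phi:\{0,1\}^n\to[-M,M]^D$ *$M$-stable* if toggling one input bit changes each coordinate by at most $M/\sqrt n$. Define
$$S_\alpha=\frac1n\sum_i\Phi_\alpha(A_i),\qquad S_{\alpha\beta}=\frac1{n^2\rho}\sum_{i,j}A_{ij}\Phi_\alpha(A_i)\Phi_\beta(A_j).$$

**Lemma 3.** *For any fixed $M$-stable map $\Phi$, Steps 3–4 of Algorithm 1 are $(\varepsilon,\delta)$-LNDP. For every fixed $A$,*
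$$\mathbb E|\hat m_\alpha-S_\alpha|+\mathbb E|\hat e_{\alpha\beta}-S_{\alpha\beta}|\le\frac{C\kappa DM^2}{\rho\sqrt n}.$$

*Proof.* Rewire a vertex $k$. Each of the $2D$ noiseless coordinates reported by $k$, and by $\sigma^{-1}(k)$, changes by at most $2M$. Every other reported coordinate changes by at most $M/\sqrt n$. The squared Euclidean sensitivity is therefore at most $18DM^2$. Gaussian noise whose variance is $2\kappa$ times the squared sensitivity gives $(\varepsilon,\delta)$-privacy [20, Theorem A.1].

Let $\tau^2=36\kappa DM^2$, so $\tau\ge M\ge1$. The estimator $\hat m_\alpha$ has mean $S_\alpha$ and variance $\tau^2/n$. The estimator $\hat e_{\alpha\beta}$ has mean $S_{\alpha\beta}$. Given $\sigma$, its $n$ products are independent, each with variance at most $3\tau^4$.

For the randomness of $\sigma$, Hoeffding's variance formula [21] gives $\operatorname{Var}\sum_it_{i\sigma(i)}\le(n-1)^{-1}\sum_{i,j}t_{ij}^2$ for every array $(t_{ij})$. Together these bounds yield $\operatorname{Var}\hat e_{\alpha\beta}\le C\tau^4/(n\rho^2)$. ∎

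## B Proofs

### B.1 Proof of Proposition 1

The rows of $\sqrt n\,HV$ are $4y_i$. Given $v\in[-1,1]^n$, take $\theta$ from Lemma 2 and let $\phi(z)=4\theta^\top z$. Since $z-y_i$ is standard Gaussian,
$$\mathbb E\big[|(Hv)_i-\phi(z)|\ \big|\ V\big]\le\frac{1+\Delta}{\sqrt d}+4\|\theta\|\le\frac{5+\Delta}{\sqrt d}.$$
Apply Lemma 1(i) and average over $V$. ∎

### B.2 Proof of Theorem 1

The proof has four steps.

① Change the latent distribution one vertex at a time.

② Extract two consequences of node privacy.

③ Bound the law of the reports for complex values of the contraction.

④ Apply Cauchy's estimate and match moments.

We fix the public randomness throughout, since the bound can be averaged over it. There are finitely many possible inputs, so each report has densities with respect to a common measure.

**Step ①.** Fix $i$. Let $x_j\sim\nu$ for $j<i$ and $x_j\sim\mu$ for $j>i$, independently. It suffices to show that changing the law of $x_i$ from $\mu$ to $\nu$ moves the transcript by at most $\delta+C(2\lambda^2\rho)^{(K+1)/2}$ in total variation.

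Let $\mathcal F$ consist of the positions $(x_j)_{j\ne i}$ and all edges not incident to $i$. It is independent of $x_i$. Put $p=\rho/2$. Given $\mathcal F$ and $x_i=x$, the bits $a_j=A_{ij}$ are independent with means
$$p_j=p+\eta_j,\qquad\eta_j=p\,\zeta\,[x,x_j],\tag{6}$$
where $\zeta=\lambda$. The report of $j\ne i$ has density $q_j^0$ or $q_j^1$, according to the value of $a_j$. These densities depend on $\mathcal F$.

**Step ②.** Any two adjacency lists of $i$ arise from node neighbors. Hence the measure $\min\{\mathcal R_i(a),e^\varepsilon\mathcal R_i(0)\}$ has mass at least $1-\delta$. Write it as $f_z(a)Q(dz)$, where $Q=\mathcal R_i(0)$ and $0\le f_z(a)\le e$.

We replace $\mathcal R_i(a)$ by this measure. Under either law of $x_i$, this changes the law of the transcript by at most $\delta$ in $L^1$. Because the protocol has one round, neither $f_z$ nor $Q$ depends on $\mathcal F$.

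Next, compare the graph in which $i$ is isolated with the graph in which $i$ is adjacent to everyone. Privacy implies
$$\int\min\Big\{\prod_{j\ne i}q_j^0,\ \prod_{j\ne i}q_j^1\Big\}\ge e^{-\varepsilon}(1-\delta).$$
Let $s_j^2=1-\int\sqrt{q_j^0q_j^1}$. The left side is at most $\prod_j(1-s_j^2)$. For every value of $\mathcal F$, we therefore have
$$\sum_js_j^2\le\varepsilon+\log\frac1{1-\delta}\le2.\tag{7}$$

Put $\dot q_j=q_j^1-q_j^0$. The inequality $(\sqrt a+\sqrt b)^2\le2(a+b)$ and Cauchy–Schwarz give
$$\int\frac{\dot q_j^2}{q_j^0+q_j^1}\le4s_j^2,\qquad\|\dot q_j\|_1^2\le8s_j^2.\tag{8}$$

**Step ③.** The modified conditional law of the transcript is
$$\mathcal M_x(\zeta)=\sum_a\Big(\prod_jp_j^{a_j}(1-p_j)^{1-a_j}\Big)\,f_z(a)Q(dz)\otimes\bigotimes_jq_j^{a_j}.$$
Through (6), this is a polynomial in $\zeta$, and it defines a complex measure for every $\zeta\in\mathbb C$. We claim that, for every $x$ in either support,
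$$\mathbb E_{\mathcal F}\|\mathcal M_x(\zeta)\|_1\le e^{66}\qquad\text{when }|\zeta|=r:=(2\rho)^{-1/2}.\tag{9}$$
On this circle $|\eta_j|^2\le p/4$. Since $p\le1/2$, we have $|p_j|\le1.21\sqrt p$ and $|1-p_j|\le17/16$. Thus $|p_j(1-p_j)|^2\le2p$.

Let $F_z$ be the multilinear extension of $f_z$. Write $\mathbf p=(p_j)_j$ and $q_j^t=q_j^0+t\dot q_j$. Substitute $q_j^{a_j}=q_j^{p_j}+(a_j-p_j)\dot q_j$ and expand. In the sum over $a_j$, the factor $a_j-p_j$ acts on $F_z$ as $p_j(1-p_j)\partial_j$. This gives
$$\mathcal M_x(\zeta)=\sum_{J\subseteq[n]\setminus\{i\}}\Big(\prod_{j\in J}p_j(1-p_j)\Big)\,\partial_JF_z(\mathbf p)\,Q(dz)\otimes\bigotimes_{j\in J}\dot q_j\otimes\bigotimes_{j\notin J}q_j^{p_j}.\tag{10}$$

We first bound the last tensor factor. Since $q_j^p\ge p(q_j^0+q_j^1)$ and $\int\dot q_j=0$, inequality (8) gives
$$\int\frac{|q_j^{p_j}|^2}{q_j^p}=1+|\eta_j|^2\int\frac{\dot q_j^2}{q_j^p}\le1+s_j^2 .$$
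By Cauchy–Schwarz and (7), that factor has $L^1$ norm at most $\prod_j(1+s_j^2)^{1/2}\le e$.

Also $|p_j(1-p_j)|\,\|\dot q_j\|_1\le4\sqrt p\,s_j$. Applying Cauchy–Schwarz to the sum over $J$ in (10), we obtain
$$\|\mathcal M_x(\zeta)\|_1\le e\prod_j(1+64s_j^2)^{1/2}\int\Big(\sum_J(p/4)^{|J|}|\partial_JF_z(\mathbf p)|^2\Big)^{1/2}Q(dz).\tag{11}$$
The product is at most $e^{64}$ by (7). The integral no longer involves the reports of the other vertices, and it depends on $\mathcal F$ only through the $\eta_j$.

Expand $F_z(\mathbf p)=\sum_Sc_S\prod_{j\in S}\eta_j$, where $c_S$ depends only on $z$. Parseval's identity under the product Bernoulli$(p)$ measure gives
$$\sum_Sc_S^2\,(p(1-p))^{|S|}\le e^2 .$$
For fixed $x$, the $\eta_j$ are independent. They have mean zero because $\mu$ and $\nu$ do. Distinct multilinear monomials in them are therefore orthogonal, and
$$\mathbb E\sum_J(p/4)^{|J|}|\partial_JF_z(\mathbf p)|^2\le\sum_J\sum_{S\supseteq J}c_S^2(p/4)^{|S|}=\sum_Sc_S^2(p/2)^{|S|}\le e^2 .$$
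Jensen's inequality in (11) now proves (9).

**Step ④.** Write $\mathcal M_x(\zeta)=\sum_k\zeta^k\mathcal M_{x,k}$. Cauchy's formula and (9) give $\mathbb E\|\mathcal M_{x,k}\|_1\le e^{66}r^{-k}$.

Given $\mathcal F$, the coefficient $\mathcal M_{x,k}$ is a homogeneous polynomial of degree $k$ in $x$. Its integrals against $\mu$ and $\nu$ thus agree for $k\le K$. The total variation distance caused by changing the law of $x_i$ is consequently at most
$$\delta+e^{66}\sum_{k>K}(\lambda/r)^k .$$
Since $\lambda/r=(2\lambda^2\rho)^{1/2}\le2^{-1/2}$, this is the bound required in Step ①. ∎

### B.3 Proof of Theorem 2

We ① construct two distributions with equal moments, ② separate their graphons, and ③ choose the number of moments.

**Step ①.** Fix $K\ge1$ and let $L=100K$. For $x=(u,w)\in\mathbb R^L\times\mathbb R^L$, use the form $[x,x']=u^\top w'+w^\top u'$, which has signature $(L,L)$.

Under $\mu$, with probability $1/2$ take $x=(u,0)$ with $u$ uniform on $\{\pm1\}^L$. Otherwise take $x=(0,w)$, with $w$ uniform on the $2L$ signed coordinate vectors.

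Define $\nu$ in the same way, but draw $u$ from a $K$-wise independent distribution of small support. Such distributions form a nonempty polytope, defined by nonnegativity and $\sum_{k\le K}\binom Lk\le(100e)^K$ linear equations. A vertex of this polytope has at most that many atoms. We may therefore assume
$$|\operatorname{supp}\nu|\le(100e)^K+2L\le\tfrac12e^{L/8}.$$
The pair $\mu,\nu$ satisfies the assumptions of Theorem 1. Put $U=W_{\mu,1/2}$ and $W=W_{\nu,1/2}$.

**Step ②.** Fix any coupling of $x=(u,w)\sim\mu$ and $x'\sim\nu$. For $s\in\{\pm1\}^L$, the function $g_s=s^\top w$ is bounded by one. We have $\mathbb Ew=0$, $\mathbb E\,uw^\top=0$ and $\mathbb E\,ww^\top=I/(2L)$. It follows that
$$(Ug_s)(x)=\frac{s^\top u}{8L},\qquad(Wg_s)(x')=\frac{s^\top b(x')}{8L}.$$
Here $b(x')=8L\,\mathbb E[W(x',\tilde x')\tilde w]$, with the expectation over an independent copy from the coupling. This vector does not depend on $s$.

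Average over uniform $s$ and apply Khintchine's inequality. The cut norm under the coupling is at least
$$\mathbb E_s\|(U-W)g_s\|_1\ge\frac cL\,\mathbb E\|u-b(x')\| .$$

For a fixed vector $b$ and $u\in\{\pm1\}^L$, the inequality $\|u-b\|^2\le L/4$ forces $u$ to agree with the sign pattern of $b$ in at least $3L/4$ places. For uniform $u$, this has probability at most $e^{-L/8}$ by Hoeffding's inequality. A union bound over the values of $b(x')$ shows that $\|u-b(x')\|\ge\sqrt L/2$ with probability at least $1/4$. The coupling was arbitrary, so $\delta_\square(U,W)\ge c/\sqrt K$.

**Step ③.** Let $C\ge1$ be the constant in Theorem 1, and take
$$K=\Big\lceil\frac{2\log(4Cn)}{\log(2/\rho)}\Big\rceil .$$
The two transcripts then have total variation distance at most $1/2$. By the triangle inequality, the risks of any estimator at $U$ and $W$ sum to at least $\delta_\square(U,W)/2$. Since $K=O(\max\{1,\log n/\log(e/\rho)\})$, the theorem follows. ∎

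### B.4 Proof of Corollary 1

Take $[x,x']=xx'$ on $\mathbb R$. Let $\mu$ and $\nu$ be the laws of the average of $2k$ uniform signs, conditioned on their product being $+1$ and $-1$, respectively. They have $k+1$ and $k$ atoms. The signs are $(2k-1)$-wise independent in both cases, so Theorem 1 gives the bound $n\delta+Cn(2\lambda^2\rho)^k$. Taking $\lambda=1/2$ proves (i).

The two laws have the same positive second moment and different $2k$-th moments. The density of the complete bipartite graph $K_{2,2k}$ in the kernel $xx'$ is $(\mathbb Ex^{2k})^2(\mathbb Ex^2)^{2k}$, so it differs between them. Subgraph densities are continuous in cut distance. Hence $\delta_\square(W_{\mu,\lambda},W_{\nu,\lambda})=c_k\lambda$ for some $c_k>0$. Taking $\lambda$ to be a small constant times $n^{-1/(2k)}$ proves (ii), by the same two-point argument. ∎

### B.5 Proof of Theorem 3

If $d=0$, the bound is trivial, so assume $d\ge1$. Let $\mathcal E$ be the public event $\|\sum_jv_jv_j^\top\|\le1$. Since $\mathbb E\|V^\top V/n-I\|_F^2\le d^2/n$, it fails with probability at most $d^2/n$.

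For every $a\in\{0,1\}^n$, the coordinates of $y(a)$ are independent and sub-Gaussian with variance proxy $1/16$. Therefore
$$\mathbb E\,e^{4\|y(a)\|^2}\le2^{d/2}.\tag{12}$$

We ① prove that $\Phi$ is stable, ② bound its bias, ③ estimate the Hermite coefficients, and ④ bound the truncation error.

**Step ①.** Work on $\mathcal E$. Let $\omega\in\mathbb C^d$ satisfy $\|\omega\|\le\rho\sqrt d$, and put
$$u_j=\omega^\top v_j/\rho,\qquad t_j=(e^{\rho u_j}-1)/\rho .$$
Then $|u_j|\le d/(4\sqrt n)\le1$ and $\sum_j|u_j|^2\le d$. Also $|t_j-u_j|\le|u_j|^2$ and $|t_j|\le2|u_j|$. Using $|1+t|\le\exp(\operatorname{Re}t+|t|^2/2)$, we find
$$|T_a(\omega)|\le\exp\big(\sqrt d\,\|y(a)\|+3d\big).$$

For $|\alpha|\le d$, apply Cauchy's estimate with radius $\rho\sqrt{\alpha_\ell}$ in coordinate $\ell$, holding coordinates with $\alpha_\ell=0$ at zero. Since $\alpha!\le\prod_\ell\alpha_\ell^{\alpha_\ell}$,
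$$|\check\Psi_\alpha(a)|\le\rho^{-d}\exp\big(\sqrt d\,\|y(a)\|+3d\big).\tag{13}$$
In particular, $|\check\Psi_\alpha(a)|\le e^{-d}M$ when $\|y(a)\|\le R+2$.

Now change $a_j$ from $0$ to $1$. If the cutoff vanishes at both inputs, $\Phi$ does not change. Otherwise both inputs have $\|y(a)\|\le R+2$, and the cutoff changes by at most $\|v_j\|=\sqrt d/(4\sqrt n)$. The function $T_a$ changes by $t_jT_a$. The same Cauchy estimate thus bounds the change in $\check\Psi_\alpha$ by $e^{-d}Md/(2\sqrt n)$.

Hence $\Phi$ is $M$-stable, and Lemma 3 proves privacy. Off $\mathcal E$, nothing is reported.

**Step ②.** Let $\bar\Phi_{i\alpha}=\mathbb E[\Phi_\alpha(A_i)\mid V]$ and $\Psi_{i\alpha}=y_i^\alpha/\sqrt{\alpha!}$. By (4), their difference comes only from the event $\|y(A_i)\|>R$. Use Jensen's inequality, (13), and $2\sqrt d\|y\|\le d+\|y\|^2$. Since $A$ is independent of $V$, (12) gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}(\bar\Phi_{i\alpha}-\Psi_{i\alpha})^2\big]\le\rho^{-2d}e^{7d-3R^2}\,\mathbb E\,e^{4\|y(A_i)\|^2}\le M^2n^{-3}.\tag{14}$$

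**Step ③.** The density of $N(y_i,I_d)$ with respect to $\gamma$ is $\pi_i=\sum_\alpha\Psi_{i\alpha}h_\alpha$. The coefficients of $m$ and $e$ are therefore
$$m_\alpha=\frac1n\sum_i\Psi_{i\alpha},\qquad e_{\alpha\beta}=\frac1{n^2}\sum_{i,j}G_{ij}\Psi_{i\alpha}\Psi_{j\beta}.$$

Fix $V\in\mathcal E$. By stability, toggling one edge of $A$ changes $S_\alpha$ and $S_{\alpha\beta}$ by at most $6M^2/(\rho n^{3/2})$. The edges are independent, so the Efron–Stein inequality bounds both variances by $CM^4/(\rho^2n)$.

Suppose $G_{ij}=1$. Given $A_{ij}=1$, the rows $A_i$ and $A_j$ are independent. This conditioning moves each coordinate of $\bar\Phi_i$ and $\bar\Phi_j$ by at most $M/\sqrt n$. Consequently,
$$\Big|\mathbb E[S_{\alpha\beta}\mid V]-\frac1{n^2}\sum_{i,j}G_{ij}\bar\Phi_{i\alpha}\bar\Phi_{j\beta}\Big|\le\frac{2M^2}{\sqrt n}.$$
Combining these bounds with (14) and Lemma 3 gives, for $|\alpha|,|\beta|\le d$,
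$$\mathbb E\big[\mathbf 1_{\mathcal E}\big(|\hat m_\alpha-m_\alpha|+|\hat e_{\alpha\beta}-e_{\alpha\beta}|\big)\big]\le\frac{C\kappa DM^2}{\rho\sqrt n}.$$

We have $\|h_\alpha\|_1\le1$ and $\rho^{-1}\le M$. The estimated coefficients thus contribute at most $C\kappa D^3M^3/\sqrt n$ to the expected $L^1$ errors. Moreover, $D\le n^{2c_0}$ and $M\le n^{4c_0+3\sqrt{c_0}}$. Choose $c_0$ so that $D^3M^3\le n^{1/8}$. The contribution is then $O(n^{-1/8})$.

**Step ④.** Let $r_i$ be the $L^1(\gamma)$ norm of the part of $\pi_i$ of degree greater than $d$. By Parseval's identity,
$$r_i^2\le\sum_{k>d}\frac{\|y_i\|^{2k}}{k!}\le2^{-d}e^{2\|y_i\|^2}.$$
Thus $\mathbb Er_i^2\le2^{-d/2}$ by (12). With $\bar r=n^{-1}\sum_ir_i$, truncation changes $m$ by at most $\bar r$ in $L^1$, and changes $e$ by at most $2\bar r+\bar r^2$.

Proposition 1 and Lemma 1(ii) now give
$$\mathbb E\,\delta_\square(\hat W,G)\le C\big(d^{-1/2}+2^{-d/4}+n^{-1/8}+d^2/n\big)=O(d^{-1/2}).$$
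For $A\sim\mathcal G(n,\rho,W)$, represent $A$ as the thinning of $G\sim\mathcal G(n,1,W)$ and add (1). ∎

Corollary 2 follows from Theorems 2 and 3 and the bound $\delta_\square\le1$.

### B.6 Proof of Theorem 4

We may assume that $n$ is large. Condition on the latent positions and let $G_{ij}=W(x_i,x_j)\mathbf 1_{i\ne j}$. Put $H=G/n$ and $\check H=A/(n\rho)$. In this proof, $d$ is the largest integer with $D:=1000^d\le n^{1/100}$.

The public randomness consists of $V$, $\sigma$ and a uniformly random function $\mathsf h:\mathbb Z^d\to[D]$, all independent. We ① define the protocol, ② bound the errors in the positions, ③ control the quotient, and ④ estimate it.

**Step ①.** In the first round, vertex $i$ clips each coordinate of $n^{-1/2}\sum_jA_{ij}V_j$ to $[-\log n,\log n]$ and divides by $\rho$. It then adds Gaussian noise $\xi_i$ whose coordinates have standard deviation
$$\tau_1=12\sqrt{\kappa d}\,\log n/\rho .$$
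The joint Euclidean sensitivity is at most $3\sqrt d\log n/\rho$, so this round is $(\varepsilon/2,\delta/2)$-private. Let $\hat Y\in\mathbb R^{n\times d}$ collect the reports. If any entry exceeds $2\tau_1\log n$ in absolute value, stop and return the zero graphon.

In the second round, vertex $i$ computes row $\hat b_i$ of $\sqrt d\,\check H\hat Y$. Let $\ell_i=\lfloor\hat b_i+U\rfloor$, coordinatewise, with $U$ uniform on $[0,1]^d$. Let $\Phi(A_i)\in[0,1]^D$ be the probability vector of $\mathsf h(\ell_i)$ over the choice of $U$.

Toggling an edge moves $\hat b_i$ by at most $2d^{3/2}\tau_1\log n/(n\rho)$ in $\ell_1$ norm. The law of $\ell_i$ moves by at most the same amount in total variation. Since $\rho^2\ge n^{-1/2}$, the map $\Phi$ is $M$-stable with $M=24\sqrt\kappa\log^4n$.

Run Steps 3–4 of Algorithm 1 with this $\Phi$ and privacy parameters $(\varepsilon/2,\delta/2)$. Return $\mathsf{Fit}(\hat m,\hat e)$ on $[D]$ with counting measure. Lemma 3 and adaptive composition prove privacy.

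**Step ②.** For independent edges with probabilities at most $\rho$, where $n\rho\ge\log n$, [22, Theorem 5.2] gives $\|A-\mathbb EA\|\le C\sqrt{n\rho}$ with probability at least $1-1/n$. Let $\mathcal E$ be the event that this holds, that no clipping occurs, and that the protocol does not stop. Hoeffding's inequality and Gaussian tails give $\mathbb P(\mathcal E^c)=O(1/n)$.

Let $b_i$ be row $i$ of $\sqrt{dn}\,H^2V$. On $\mathcal E$, the matrix with rows $\hat b_i-b_i$ equals
$$\sqrt d\,\big[(\check H-H)\hat Y+\sqrt n\,H(\check H-H)V+H\xi\big].$$
The three terms are controlled by
$$\|(\check H-H)\hat Y\|_F^2\le\frac{Cd\tau_1^2\log^2n}{\rho},\quad \mathbb E_V\|H(\check H-H)V\|_F^2\le d\|\check H-H\|^2,\quad\mathbb E\|H\xi\|_F^2\le d\tau_1^2 .$$
It follows that
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac1n\sum_i\|\hat b_i-b_i\|^2\Big]=\tilde O\Big(\frac\kappa{n\rho^3}\Big)=O(n^{-1/10}).$$
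Call $i$ *good* if $\|\hat b_i-b_i\|\le1$. The fraction $\beta$ of vertices that are not good satisfies $\mathbb E[\mathbf 1_{\mathcal E}\beta]=O(n^{-1/10})$.

**Step ③.** Let $\Sigma=V^\top H^2V$, and let $\mathbb B$ be the unit ball of $\mathbb R^d$. The trace of $\Sigma$ has mean at most $d$ and variance at most $2d$. With probability at least $1-2/d$, it is at most $2d$, and then $\det(I+\Sigma)\le3^d$.

Since $\|\sqrt nH_i\|\le1$, each $b_i$ lies in the ellipsoid $\sqrt d\,\Sigma^{1/2}\mathbb B$. Let $\mathcal L$ be the set of lattice points within distance $2\sqrt d$ of this ellipsoid. It contains $\ell_i$ for every good $i$. The unit cubes centered at its points lie in $4\sqrt d(I+\Sigma)^{1/2}\mathbb B$. Comparing volumes gives
$$|\mathcal L|\le(16\cdot3\cdot2\pi e)^{d/2}\le29^d .$$
Thus $\mathsf h$ is injective on $\mathcal L$, except with probability at most $(841/1000)^d$.

Suppose these events hold. Given $v\in[-1,1]^n$, take $\theta$ from the second case of Lemma 2. For $\ell\in\mathcal L$, define $\phi(\mathsf h(\ell))$ to be $\theta^\top\ell$ clipped to $[-1,1]$. Set $\phi=0$ elsewhere.

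The coordinates of $\ell_i-\hat b_i$ are independent, centered and of variance at most $1/4$. Also $|(Hv)_i|\le1$. Averaging over $i$ and the rounding therefore gives
$$\mathbb E\big|(Hv)_i-\phi(\mathsf h(\ell_i))\big|\le\frac{3+\Delta}{\sqrt d}+2\beta .$$
By Lemma 1(i), the labeling $\pi_i=\Phi(A_i)$ satisfies $\mathbb E[\mathbf 1_{\mathcal E}\,\delta_\square(G,G_\pi)]=O(d^{-1/2})$.

**Step ④.** For this labeling, $S_z=m(z)$ and $|S_{zz'}-e(z,z')|\le\|\check H-H\|$ for all $z,z'\in[D]$. Apply Lemma 3 conditionally on $A$, $V$, $\mathsf h$ and the first round. This gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\big(\|\hat m-m\|_1+\|\hat e-e\|_1\big)\big]=\tilde O\Big(\frac{D^3\kappa^2}{\rho\sqrt n}\Big)=\tilde O(n^{-1/50}).$$
Since $d\asymp\log n$, Lemma 1(ii), Step ③ and (1) complete the proof. ∎
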